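# The Capacity of Massive Spatial Modulation with Few RF Chains: A First-Order Formula and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with $M$ antennas and $L$ radio-frequency (RF) chains can send only $L$-sparse vectors. We determine the capacity of this Gaussian MIMO channel, with perfect channel knowledge at both ends, up to a factor that tends to one in probability as $M/L\to\infty$. The result holds for right unitarily invariant channels, uniformly in $L$, the number of receive antennas, the singular values and the signal-to-noise ratio (SNR). It has the form of a water-filling law that splits the index rate $L\ln(M/L)$ between data and array gain. We give two applications. First, antenna selection and open-loop spatial modulation can both fall short of capacity by an unbounded factor. Second, an encoder and a detector with $O(MN)$ operations approach the capacity in i.i.d. Rayleigh fading at fixed SNR, provided that $L\to\infty$ and the number $N$ of receive antennas is proportional to the index rate.

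**Index Terms.** Multiple-active spatial modulation, channel capacity, antenna selection, massive MIMO, matching pursuit.

## I. Introduction

Spatial modulation (SM) lets the data decide which transmit antennas are connected to the RF chains [1]. Bereyhi, Asaad, Gäde, Müller and Poor [2] studied its multiple-active form over right unitarily invariant channels. They counted the bits that the antenna indices can label, and they predicted the distortion of regularized least-squares detectors by the replica method.

Two questions behind that study remain. How much information can this hardware carry reliably? Can a tractable receiver reach that rate? This paper addresses both for a single transmitter whose activity ratio $L/M$ is small.

### A. Capacity with Few RF Chains

A switching network is commonly used in one of two ways. Antenna selection uses channel state information (CSI) to fix one good subset of antennas [3]. Open-loop SM ignores the CSI and spends all switching freedom on data. Gäde *et al.* [4] compared the error rates of the two techniques and found that neither dominates.

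The capacity optimizes over all uses of the switches. The closest earlier work is by Guo, Zhang and Alouini [5], who formulated this problem and treated its high-SNR limit in fixed dimensions. Bounds for open-loop SM appear in [6]. For a single RF chain, work on media-based modulation shows that a large random constellation approaches the Gaussian-input rate [7], and that discarding its weak points gives an energy gain [8]. A related exchange between bits and gain occurs in limited-feedback beamforming [9]. We are not aware of an earlier matching converse and achievability result at general SNR with transmitter CSI.

### B. Tractable Detection

An open-loop SM signal in i.i.d. Rayleigh fading is a sparse superposition codeword whose dictionary is the channel matrix. The results of Joseph and Barron [10], [11] thus essentially settle that case, including efficient decoding.

Transmitter CSI changes the problem. Power is charged to the sparse input, so the transmitter gains from patterns whose channel columns add constructively. These patterns are exponentially rare. The transmitter must find many of them, and the receiver must tell them apart.

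### C. Contributions and Organization

- Theorem 1 gives the capacity to first order as $M/L\to\infty$, with no condition on the other parameters. The converse covers all input distributions, and no replica assumption is made.
- Theorem 2 gives the rates of antenna selection and open-loop SM in Rayleigh fading, up to an error that is small relative to the total index and symbol rate.
- Theorem 3 approaches the capacity with one pass over the channel matrix at each end. It assumes i.i.d. Rayleigh fading, fixed SNR, $L\to\infty$ and $N$ proportional to $L\ln(M/L)$.

The proofs use several known ideas: the decomposition by overlap of [10], planting [12], and the entropic Kneser–Poulsen theorem [13]. The efficient scheme combines successive decoding [11] and greedy encoding [14] with a discrete version of Föllmer's drift [15].

Section II gives the model and Section III the main result. Sections IV and V contain the applications, and Section VI concludes.

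### D. Notation and Basic Definitions

Rates are in nats, $D(\cdot\|\cdot)$ is relative entropy, and $\mathbf H_S$ consists of the columns of $\mathbf H$ indexed by $S$. For matrices, $\|\cdot\|$ is the operator norm. We use standard net and Gaussian tail estimates [16], together with the following facts. In them, $\mathbf n$ is independent standard complex Gaussian noise.

- **(F1)** [17] For every output law $Q$, $I(\mathbf x;\mathbf y)\le\mathbb E\,D(P_{\mathbf y|\mathbf x}\|Q)$. For every positive function $q$,
$$I(\mathbf x;\mathbf y)\ge-\mathbb E\ln\mathbb E_{\mathbf x'}\big[q(\mathbf x',\mathbf y)/q(\mathbf x,\mathbf y)\big],$$
where $\mathbf x'$ is an independent copy of $\mathbf x$.
- **(F2)** [18] For a fixed input of finite power, $I(\mathbf x;\sqrt c\,\mathbf H\mathbf x+\mathbf n)$ is nondecreasing and concave in $c$.
- **(F3)** [17] For laws $P,P^*$ and $\alpha>0$, $\alpha\,\mathbb E_PF\le D(P\|P^*)+\ln\mathbb E_{P^*}e^{\alpha F}$.
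- **(F4)** [19] A law at relative entropy $D$ from the standard complex Gaussian law can be coupled to it with mean squared distance at most $D$.
- **(F5)** [13, Th. 1.7] If $\varphi:\mathbb C^N\to\mathbb C^N$ is 1-Lipschitz, then $h(\varphi(\mathbf z)+\mathbf n)\le h(\mathbf z+\mathbf n)$ for every random vector $\mathbf z$.

## II. Problem Formulation

The channel is
$$\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf H\in\mathbb C^{N\times M},\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I).$$
The matrix $\mathbf H$ is quasi-static, known at both ends, and includes the SNR. Let $\boldsymbol\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_N)$ with $\gamma_1\ge\dots\ge\gamma_N>0$. After rotating the output and deleting null dimensions, we consider two models.

- **(R)** *Rayleigh fading with arbitrary receive correlation:* $\mathbf H=\boldsymbol\Gamma^{1/2}\mathbf G$, where $\mathbf G$ has i.i.d. $\mathcal{CN}(0,1)$ entries.
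- **(U)** *Right unitarily invariant fading:* $\mathbf H=\sqrt M\,\boldsymbol\Gamma^{1/2}\mathbf V$, where $\mathbf V$ consists of $N\le M$ rows of a Haar unitary matrix.

Model (U) is the ensemble of [2], conditioned on its singular values. We call the output coordinates *modes*.

### A. Performance Measures

**Definition 1 (Capacity).** An input law is *admissible* if $\mathbf x$ has at most $L$ nonzero entries and $\mathbb E\|\mathbf x\|^2\le1$. The capacity $C(\mathbf H)$ is the supremum of $I(\mathbf x;\mathbf y)$ over admissible laws, for the given $\mathbf H$.

The *antenna selection rate* $C_{\rm as}(\mathbf H)$ restricts the input to one set of $L$ antennas, which may depend on $\mathbf H$. The *open-loop rate* $C_{\rm ol}$ is the supremum of $I(\mathbf x;\mathbf y|\mathbf H)$ over admissible laws that do not depend on $\mathbf H$.

### B. Asymptotic Analysis

All limits are taken along an arbitrary sequence of systems with $M/L\to\infty$. The parameters $L$, $N$ and $\boldsymbol\Gamma$ may vary in any way, so the statements are uniform in them. Define
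$$B=L\ln(M/L),\qquad \delta=1/\ln(M/L).$$
We call $B$ the *index rate*, since $B\le\ln\binom ML\le B+L$. Note that $B\to\infty$, $L=o(B)$ and $L\ln(1/\delta)=o(B)$.

## III. Large-System Characterization

### A. Shaped Water-Filling

**Definition 2.** Let $\kappa(t)=t-1-\ln t$. For a vector of gains $\mathbf t$, put
$$\mathcal I(\mathbf t)=\sum_i\ln(1+\gamma_it_i),\qquad \mathcal K(\mathbf t)=\sum_i\kappa(t_i).$$
A scalar argument stands for a constant vector. Define
$$J=\min_{s\ge1}\{L\ln s+\mathcal I(1/s)\},\qquad \Psi(\boldsymbol\Gamma,b)=\max_{\mathbf t\ge1}\min\{\mathcal I(\mathbf t),\,b-\mathcal K(\mathbf t)\},\tag{1}$$
and write $\Psi=\Psi(\boldsymbol\Gamma,B+J)$.

The term $J$ is the rate that the symbols carry once the active antennas are known. Keeping only patterns that amplify mode $i$ by $t_i$ costs $\kappa(t_i)$ nats of index rate. The minimum in (1) compares what the receiver can resolve with what remains to be sent.

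**Lemma 1.**

(a) *If $\mathcal I(1)\ge b$, then $\Psi(\boldsymbol\Gamma,b)=b$, attained at $\mathbf t=1$. Otherwise, the maximum is attained at the solution $t_i>1$ of*
$$\frac{\gamma_i}{1+\gamma_it_i}=\beta\Big(1-\frac1{t_i}\Big),\tag{2}$$
*where $\beta>0$ is determined by $\mathcal I(\mathbf t)=b-\mathcal K(\mathbf t)$. In this case, $\beta\le\Psi(\boldsymbol\Gamma,b)/(b-\Psi(\boldsymbol\Gamma,b))$.*

(b) *For $c,c'\ge1$, $\Psi(\boldsymbol\Gamma,b)\le\Psi(c\boldsymbol\Gamma,c'b)\le cc'\,\Psi(\boldsymbol\Gamma,b)$.*

(c) *We have $J\le\Psi$, and the maximizer for $b=B+J$ satisfies $\mathcal K(\mathbf t)\le B$.*

*Proof.* The first case of (a) is immediate. As $\beta$ decreases from $\infty$ to $0$, each solution of (2) increases continuously from $1$ to $\infty$. Hence the required $\beta$ exists. The resulting $\mathbf t$ maximizes the concave function $\mathcal I-\beta\mathcal K$. The minimum in (1) is at most $(\mathcal I+\beta(b-\mathcal K))/(1+\beta)$, with equality at this $\mathbf t$, which proves optimality. The bound on $\beta$ follows from $\mathcal I(\mathbf t)-\beta\mathcal K(\mathbf t)\ge\mathcal I(1)\ge0$.

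For (b), note that $\mathcal I(c\mathbf t)\le c\,\mathcal I(\mathbf t)$, and that $\Psi(\boldsymbol\Gamma,b)$ is concave in $b$ and vanishes at $b=0$. For (c), the choice $\mathbf t=1$ gives $\Psi\ge J$, because $\mathcal I(1)\ge J$. The maximizer therefore has $B+J-\mathcal K(\mathbf t)\ge J$. ∎

Explicitly, (2) reads
$$t_i=\tfrac12\Big(\omega_i+\sqrt{\omega_i^2+4/\gamma_i}\Big),\qquad \omega_i=1+\frac1\beta-\frac1{\gamma_i}.$$
This is a smoothed form of water-filling with level $1/\beta$.

### B. Capacity

**Theorem 1.** *In both models (R) and (U), along every sequence with $M/L\to\infty$,*
$$\frac{C(\mathbf H)}{\displaystyle\max_{\mathbf t\ge1}\ \min\Big\{\sum_i\ln(1+\gamma_it_i),\ \ L\ln\frac ML+J-\sum_i(t_i-1-\ln t_i)\Big\}}\ \longrightarrow\ 1$$
*in probability. In model (R), the convergence also holds in $L^1$.*

*Proof.* By passing to subsequences, we may assume that either $\Psi/B$ is bounded away from zero or $\Psi/B\to0$. In the first case, $B+J=O(\Psi)$ by Lemma 1(c).

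Consider model (R). Appendix A shows that $\mathbb E(C-\Psi)^+=o(\Psi)$, and Appendix B shows that $\mathbb EC\ge(1-o(1))\Psi$. Together they give $\mathbb E|C-\Psi|=o(\Psi)$. Appendix C couples the two models so that the ratio of their capacities tends to one in probability. ∎

**Example 1.** Let $\gamma_i=\rho$ for all $i$, with $N=o(B)$ and $N\ln(1+\rho)=o(B)$. The optimal gain satisfies $\kappa(t)\le B/N$, so $\Psi=o(B)$. Lemma 1(a) then gives $t\sim B/N$, and
$$C\sim N\ln\Big(1+\rho\,\frac{L\ln(M/L)}N\Big).$$
To first order, the transmitter behaves like a fully digital array with $L\ln(M/L)$ antennas. This holds even when $N>L$.

## IV. Application I: Spatial Modulation versus Antenna Selection

**Theorem 2.** *In model (R), as $M/L\to\infty$,*
$$\mathbb EC_{\rm as}=J+o(B+J),\qquad C_{\rm ol}=\min\{\mathcal I(1),B+J\}+o(B+J).$$

*Proof.* Equations (6) and (7) of Appendix A, with (F1), give
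$$\mathbb EC_{\rm as}\le J+L+L\ln\big(3+2(B+L)/L^2\big).\tag{3}$$
For the lower bound, fix one pattern in the ensemble of Appendix B and put all modes in group 2. Then (F1) and (11) give the rate $(1-\epsilon)J-o(B)$ for every $\epsilon>0$.

An open-loop input satisfies $\mathbb E[\mathbf H\mathbf x\mathbf x^{\mathsf H}\mathbf H^{\mathsf H}]\preceq\boldsymbol\Gamma$. The Gaussian entropy bound thus gives $C_{\rm ol}\le\mathcal I(1)$. Also, $C_{\rm ol}\le\mathbb EC\le(1+o(1))(B+J)$. Lemma 3 in Appendix B, with $\mathbf t=1$, gives the matching lower bound. ∎

**Example 2.** Let $\gamma_i=\rho$ be fixed, and let $B/N\to r\in(0,\infty)$. The choice $s=1/\delta$ in (1) shows that $J=o(B)$. Therefore
$$\frac CN\to c(r,\rho):=\max_{t\ge1}\min\{\ln(1+\rho t),\,r-\kappa(t)\},\tag{4}$$
whereas $C_{\rm ol}/N\to\min\{\ln(1+\rho),r\}$ and $\mathbb EC_{\rm as}/N\to0$.

Transmitter CSI thus gives a first-order gain exactly when $r>\ln(1+\rho)$. For $\rho=1$ and $r=4$, the optimal gain is $t\approx4.81$. The capacity is then about $2.54$ bits per receive antenna, against $1$ bit for open-loop SM. The ratio of the two is unbounded as $r\to\infty$.

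**Remark 1.** Equation (15) of [5] identifies the capacity with the antenna selection rate when $N\le L$. This identity does not hold in general. Take $\gamma_i=\rho$ fixed and $N=L\ge\ln(M/L)$. Then (3) gives $\mathbb EC_{\rm as}=O(N)$, while Example 1 gives $C\sim N\ln\ln(M/L)$.

## V. Application II: Approaching Capacity with Linear Complexity

The inputs of Appendix B involve sums over all antenna patterns. In the setting of Example 2, unequal powers on the RF chains make such sums unnecessary.

### A. Parameters

Let $\mathbf H=\sqrt\rho\,\mathbf G$, and let $t$ attain (4). If $\ln(1+\rho)>r$, first lower the transmit power until equality holds. We may thus assume that $\ln(1+\rho t)+\kappa(t)=r$. For $s\in[0,1]$, define
$$\phi(s)=1+s(t-1),\qquad v(s)=1+\frac{\rho t(1-s)}{\phi(s)},\qquad F(s)=\kappa(\phi(s))+\ln\frac{v(0)}{v(s)}.$$
Then $F(0)=0$, $F(1)=r$ and $F'=(t-1)^2s/\phi+\rho t^2/(\phi^2v)>0$.

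For an integer $K$, define $s_k$ by $F(s_k)=kr/K$. Put $p_k=s_k-s_{k-1}$, $\phi_k=\phi(s_k)$, and
$$q_k=\sum_{j<k}\frac{p_j}{\phi_j^2},\qquad v_k=1+\rho t^2\sum_{j\ge k}\frac{p_j}{\phi_j^2},\qquad d_k=(t-1)^2p_kq_k,\qquad \lambda_k=\frac{\rho t^2p_k}{\phi_k^2v_k}.$$
We have $p_k\asymp1/K$ and $\int_0^s\phi^{-2}=s/\phi(s)$. Riemann sums therefore give
$$d_k+\lambda_k=\frac rK+O(K^{-2}),\qquad \lambda_k\asymp\frac1K,\qquad \sum_k\lambda_k=c(r,\rho)+O(K^{-1}).$$
Given $R<c(r,\rho)$, fix a small $\epsilon>0$ and then a large $K$ such that
$$(1-\epsilon)\sum_k\lambda_k>R,\qquad d_k+(1-\epsilon)\lambda_k<r/K\quad\text{for all }k.$$

Let $\ell=\lfloor L/K\rfloor$ and $\nu=N/\ell$. Arrange the antennas in $K$ *stages* of $\ell$ disjoint *sections*. A section of stage $k$ has $\lceil e^{(1-\epsilon)\lambda_k\nu}\rceil$ *bins*, each with $\lceil e^{d_k\nu}\rceil$ antennas. When $L\to\infty$, we have $\nu\sim(K/r)\ln(M/L)$, so a section eventually needs at most $M/L$ antennas. The message names one bin in every section.

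### B. Encoder and Detector

*Encoder.* Start with $\mathbf u_0=\mathbf 0$. In each section of stage $k$, choose from the named bin the column $\mathbf g$ of $\mathbf G$ that maximizes $\mathrm{Re}(\mathbf u_{k-1}^{\mathsf H}\mathbf g)$. Drive that antenna with amplitude $\sqrt{p_k/\ell}$. Set $\mathbf u_k=\mathbf u_{k-1}+\sqrt{p_k/\ell}\sum\mathbf g$, where the sum is over the chosen columns of the stage.

*Detector.* Start with $\hat{\mathbf u}_0=\mathbf 0$. At stage $k$, form
$$\hat{\mathbf f}_k=\frac{(t-1)\sqrt{p_k}}{\phi_{k-1}}\,\hat{\mathbf u}_{k-1}+\sqrt{\frac{\lambda_k}{v_k}}\Big(\mathbf y-\frac{\sqrt\rho\,t}{\phi_{k-1}}\,\hat{\mathbf u}_{k-1}\Big).$$
In each section, choose the column that maximizes $\mathrm{Re}(\hat{\mathbf f}_k^{\mathsf H}\mathbf g)$ and output its bin. Compute $\hat{\mathbf u}_k$ from the chosen columns as the encoder does.

**Theorem 3.** *Consider i.i.d. Rayleigh fading at fixed SNR $\rho$. Let $L\to\infty$, $M/L\to\infty$ and $B/N\to r\in(0,\infty)$. For every $R<c(r,\rho)$, the scheme carries at least $NR$ nats per channel use, satisfies $\|\mathbf x\|\le1$, and needs $O(MN)$ arithmetic operations at each end. For any messages chosen independently of the channel and the noise, the fraction of wrongly detected bins tends to zero in probability.*

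*Proof.* The rate is at least $\ell\nu(1-\epsilon)\sum_k\lambda_k>NR$, and $\sum_kp_k=1$. Each end correlates each column at most once. Appendix D proves the error statement. ∎

## VI. Conclusions

At a small activity ratio, the switching network provides a budget of $L\ln(M/L)$ nats. Open-loop SM spends all of it on data, and antenna selection spends none of it on data. The optimal division is given by (2).

The results are first-order statements for one transmitter with perfect CSI and ideal switches. They do not give the capacity at a fixed activity ratio, which is the regime of [2]. Efficient achievability is proved only under the assumptions of Theorem 3.

## Appendix A: Converse for Theorem 1

We work in model (R). Here $S$ ranges over the $L$-subsets of antennas.

*The symbol term.* Let $\mathbf 0\preceq\mathbf D\preceq\mathbf I$ be diagonal. Since $-\ln(1-d/2)\le d$ on $[0,1]$, we have $\mathbb E\exp(\frac12\|\mathbf D^{1/2}\mathbf G_S\|_F^2)\le e^{L\,\mathrm{tr}\mathbf D}$. Summing over $S$ and applying Jensen's inequality gives
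$$\mathbb E\max_S\|\mathbf D^{1/2}\mathbf G_S\|_F^2\le2(B+L)+2L\,\mathrm{tr}\mathbf D.\tag{5}$$

Let $s$ attain $J$, and take $\mathbf D=\boldsymbol\Gamma(s\mathbf I+\boldsymbol\Gamma)^{-1}$. Optimality of $s$ gives $\mathrm{tr}\mathbf D\le L$. Since $\mathbf H_S$ has rank at most $L$,
$$\det\Big(\mathbf I+\frac{\mathbf H_S\mathbf H_S^{\mathsf H}}L\Big)\le s^L\det\Big(\mathbf I+\frac{\boldsymbol\Gamma}s+\frac{\mathbf H_S\mathbf H_S^{\mathsf H}}{sL}\Big)\le e^J\Big(1+\frac{\|\mathbf D^{1/2}\mathbf G_S\|_F^2}{L^2}\Big)^L.$$
By (5), all these determinants are at most $e^{J+\xi}$, for a random variable $\xi\ge0$ with
$$\mathbb E\xi\le L\ln\big(3+2(B+L)/L^2\big)=o(B).\tag{6}$$

Write $W_{\mathbf x}=\mathcal{CN}(\mathbf H\mathbf x,\mathbf I)$ and $p=\|\mathbf x\|^2$. We use the identity
$$D\big(\mathcal{CN}(\mathbf z,\mathbf I)\,\|\,\mathcal{CN}(\mathbf 0,\mathbf I+\boldsymbol\Sigma)\big)=\ln\det(\mathbf I+\boldsymbol\Sigma)+\mathbf z^{\mathsf H}(\mathbf I+\boldsymbol\Sigma)^{-1}\mathbf z-\mathrm{tr}\,\boldsymbol\Sigma(\mathbf I+\boldsymbol\Sigma)^{-1}.$$
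For $Q_S=\mathcal{CN}(\mathbf 0,\mathbf I+\mathbf H_S\mathbf H_S^{\mathsf H}/L)$ and $\mathbf x$ supported in $S$, it yields
$$D(W_{\mathbf x}\|Q_S)\le J+\xi+Lp.\tag{7}$$

*The index term.* Set
$$\boldsymbol\Gamma'=(1-\delta)^{-2}\boldsymbol\Gamma,\qquad B'=B+L+2L\ln(3/\delta),\qquad \Psi'=\Psi(\boldsymbol\Gamma',B'+J).$$
Lemma 1(b) gives $\Psi'\sim\Psi$. If $\Psi'=B'+J$, apply (F1) to the uniform mixture of the $Q_S$. This gives $C\le\Psi'+L+\xi$, which suffices.

Otherwise, let $\mathbf t$ and $\beta$ solve (2) for $(\boldsymbol\Gamma',B'+J)$. Put $\mathbf T=\mathrm{diag}(\mathbf t)$, $\mathbf A=\mathbf I-\mathbf T^{-1}$, and
$$X_S=(1-\delta)^2\|\mathbf A^{1/2}\mathbf G_S\|^2,\qquad X_0=\sum_i(t_i-1),\qquad Y=\sum_Se^{X_S}.$$
The unit sphere of $\mathbb C^L$ has a $\delta$-net with at most $(3/\delta)^{2L}$ points. The variable $X_S$ is at most the maximum of $\|\mathbf A^{1/2}\mathbf G_S\mathbf v\|^2$ over this net. For each unit vector $\mathbf v$, $\mathbb E\exp\|\mathbf A^{1/2}\mathbf G_S\mathbf v\|^2=\det\mathbf T$. Hence
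$$\ln\mathbb EY\le B'+\ln\det\mathbf T=\Psi'-J+X_0.$$
By Markov's inequality,
$$\ln Y\le\Psi'-J+X_0+\xi',\qquad \xi'\ge0,\quad \mathbb E\xi'\le1.\tag{8}$$

Consider the output laws $Q_0=\mathcal{CN}(\mathbf 0,\mathbf I+\boldsymbol\Gamma'\mathbf T)$ and $Q_1=Y^{-1}\sum_Se^{X_S}Q_S$. For $\mathbf x$ supported in $S$, equations (2), (7) and (8) give
$$D(W_{\mathbf x}\|Q_0)\le U_0:=\Psi'+\beta(pX_S-X_0),$$
$$D(W_{\mathbf x}\|Q_1)\le U_1+Lp+\xi+\xi',\qquad U_1:=\Psi'+X_0-X_S.$$
A weighted average eliminates $X_S$:
$$\min\{U_0,U_1\}\le\frac{U_0+\beta pU_1}{1+\beta p}=\Psi'+\beta X_0\,\frac{p-1}{1+\beta p}.$$
The last fraction is increasing and concave in $p$, so its mean is nonpositive when $\mathbb Ep\le1$. Applying (F1) to $(Q_0+Q_1)/2$ gives
$$C\le\Psi'+\ln2+L+\xi+\xi'.$$
This proves $\mathbb E(C-\Psi)^+=o(\Psi)$ when $\Psi/B$ is bounded away from zero.

If $\Psi/B\to0$, use $Q_0$ alone. Since $0\le X_S\le\ln Y$, equation (8) gives $C\le\Psi'+\beta(\Psi'+\xi')$. Lemma 1(a) gives $\beta=O(\Psi/B)$, and the same conclusion follows. ∎

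## Appendix B: Achievability for Theorem 1

We work in model (R). The quantity $I(\mathbf x;\mathbf y|\mathbf H)$ includes the average over $\mathbf H$.

### A. A Shaped Index Ensemble

Split the modes into groups 1 and 2, either of which may be empty. Subscripts refer to these groups. In particular, $J_2$ is defined by (1) using only group 2.

Form $L$ disjoint sections of $m=\lfloor M/L\rfloor$ antennas, so that $B-L\le L\ln m\le B$. A *pattern* $S$ contains one antenna from each section. Let $\mathbf u_S$ be $L^{-1/2}$ times the sum of the columns of $\mathbf G_1$ in $S$. For gains $t_i\ge1$ on group 1, put $\mathbf T=\mathrm{diag}(\mathbf t)$, $\mathbf A=\mathbf I-\mathbf T^{-1}$ and
$$w(S)=\frac{\exp(\mathbf u_S^{\mathsf H}\mathbf A\mathbf u_S)}{\det\mathbf T},\qquad Z=m^{-L}\sum_Sw(S).$$

The transmitter draws $S$ with probability $w(S)/(m^LZ)$. In section $l$ it sends $(1+\delta\zeta_l)/\sqrt L$, where the $\zeta_l$ are independent and uniform on the unit disc. The average power is at most $1+\delta^2$. By (F2), rescaling to unit power changes the rate by a factor $1-o(1)$.

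**Lemma 2.** *Fix $\epsilon\in(0,1)$ and $\Lambda\ge1$. Suppose that $\gamma_i,t_i\le\Lambda$ on group 1, that $\mathrm{tr}\boldsymbol\Gamma_1=O(B)$, and that $\mathcal K(\mathbf t)\le B$. Then*
$$I(\mathbf x;\mathbf y|\mathbf H)\ge\min\{\mathcal I_1(\mathbf t)+\mathcal I_2(\epsilon/4),\ (1-\epsilon)(B+J_2)-\mathcal K(\mathbf t)\}-o(B).$$
*With constant symbols $1/\sqrt L$, the same bound holds with $J_2$ replaced by zero.*

*Proof. Step 1: a planted model.* Define a law $P^*$ as follows. The pattern $S$ is uniform. Given $S$, the matrix $\mathbf G_1$ has density $w(S)$ relative to its Gaussian law, so that $\mathbf u_S\sim\mathcal{CN}(\mathbf 0,\mathbf T)$. Finally, $\mathbf y_1=\boldsymbol\Gamma_1^{1/2}\mathbf u_S+\mathbf n_1$. Denote the density of this last channel by $W(\mathbf y_1|\mathbf u_S)$.

For a set $\Theta$ of sections, let $\theta=|\Theta|/L$ and
$$Z_\Theta=m^{-L}\sum_{S'}w(S')\,\frac{W(\mathbf y_1|\mathbf u_{S'})}{W(\mathbf y_1|\mathbf u_S)},$$
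where $S'$ ranges over the patterns that agree with $S$ exactly on $\Theta$. Let $\mathbf u_\Theta$ be the contribution of $\Theta$ to $\mathbf u_S$.

Under $P^*$, condition on $S$, its columns and $\mathbf y_1$. All other columns remain standard Gaussian. Hence the conditional mean of $Z_\Theta$ is at most $m^{-|\Theta|}e^{R_\Theta}$, where
$$R_\Theta=\ln\frac{p^*(\mathbf u_\Theta)}{p(\mathbf u_\Theta)}+\ln\frac{p^*(\mathbf y_1|\mathbf u_\Theta)}{W(\mathbf y_1|\mathbf u_S)}.$$
Here $p^*$ denotes densities under $P^*$, and $p$ is the $\mathcal{CN}(\mathbf 0,\theta\mathbf I)$ density. The first term is zero when $\theta=0$.

Put $\phi_i=1+\theta(t_i-1)$ and $v_i=\gamma_it_i(1-\theta)/\phi_i$. Under $P^*$, coordinate $i$ of $\mathbf u_\Theta$ has variance $\theta\phi_i$. Given $\mathbf u_\Theta$, coordinate $i$ of $\mathbf y_1$ has variance $1+v_i$. Thus, for independent standard complex Gaussians $z_i,z_i',n_i$,
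$$R_\Theta=\sum_i\Big[(\phi_i-1)|z_i|^2-\ln\phi_i-\ln(1+v_i)+|n_i|^2-\frac{|\sqrt{v_i}z_i'+n_i|^2}{1+v_i}\Big].$$
Its mean satisfies $|\Theta|\ln m-\mathbb E^*R_\Theta=f(\theta)$, where
$$f(\theta)=\theta\Big(L\ln m-\sum_i(t_i-1)\Big)+\sum_i\ln\big(1+\theta(t_i-1)+(1-\theta)\gamma_it_i\big).$$
The function $f$ is concave, and
$$f(0)=\mathcal I_1(\mathbf t),\qquad f(1)=L\ln m-\mathcal K(\mathbf t)\ge-L.\tag{9}$$

The quadratic form in $R_\Theta$ has eigenvalues $\phi_i-1$ and $\pm\sqrt{v_i/(1+v_i)}$. These are bounded by $\Lambda$ in absolute value. Their squares sum to $O(B)$, because $(t-1)^2\le2t\kappa(t)$ for $t\ge1$ and $v_i\le\Lambda\gamma_i$. Therefore, for $0<\alpha\le1/(2\Lambda)$,
$$\ln\mathbb E^*e^{\alpha(R_\Theta-\mathbb E^*R_\Theta)}=O(\alpha^2B).$$

Let $\Xi=\sum_\Theta Z_\Theta e^{f(\theta)}$. Subadditivity of $x^\alpha$ and the conditional Jensen inequality give $\ln\mathbb E^*\Xi^\alpha\le L+O(\alpha^2B)$. Apply (F3) and let $\alpha\to0$ slowly. For every sequence of laws $P'$ of $(S,\mathbf G_1,\mathbf y_1)$, we obtain
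$$D(P'\|P^*)=o(B)\quad\Longrightarrow\quad\mathbb E_{P'}\ln\Xi\le o(B).\tag{10}$$

*Step 2: the actual law is close to $P^*$.* First apply Step 1 with $\boldsymbol\Gamma_1=\mathbf 0$ and $P'=P^*$. In that case $\sum_\Theta Z_\Theta=Z$, and $f\ge-L$ by (9) and concavity. So (10) gives $D^*:=\mathbb E^*\ln Z=o(B)$.

The planted law of $\mathbf G_1$ has density $Z$, so $D^*$ is its relative entropy from the Gaussian law. By (F4), there is a coupling of a Gaussian $\mathbf G_1$ and a planted $\mathbf G_1^*$ with $\mathbb E\|\mathbf G_1-\mathbf G_1^*\|_F^2\le D^*$. Draw $S$ using the weights of $\mathbf G_1^*$. Then $(S,\mathbf G_1^*)$ has the planted law. Jensen's inequality and convexity of $\mathbf u^{\mathsf H}\mathbf A\mathbf u$ give
$$\ln Z(\mathbf G_1)-\ln Z(\mathbf G_1^*)\ge-2\,\mathbb E_S\|\mathbf A\mathbf u_S^*\|\;\|\mathbf G_1-\mathbf G_1^*\|_F.$$
Moreover, $\mathbb E\|\mathbf A\mathbf u_S^*\|^2=\sum_i(t_i-1)^2/t_i\le2B$. By the Cauchy–Schwarz inequality,
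$$-\mathbb E\ln Z(\mathbf G_1)\le2\sqrt{2BD^*}=o(B).$$

Let $P$ be the actual law of $(S,\mathbf G_1,\mathbf y_1)$. On $(S,\mathbf G_1)$, its density relative to $P^*$ is $1/Z$. The symbols shift the mean of $\mathbf y_1$ by $\delta L^{-1/2}\boldsymbol\Gamma_1^{1/2}\mathbf G_{1,S}\boldsymbol\zeta$. Hence
$$D(P\|P^*)\le-\mathbb E\ln Z+\frac{\delta^2}L\,\mathbb E\max_S\|\boldsymbol\Gamma_1^{1/2}\mathbf G_{1,S}\|_F^2=o(B),$$
where we used (5) with $\mathbf D=\boldsymbol\Gamma_1/\Lambda$. Thus (10) applies to $P$.

*Step 3: decoding.* Use (F1) with
$$q(\mathbf x,\mathbf y)=W(\mathbf y_1|\mathbf u_S)\exp\big(-\tfrac12\|\mathbf y_2-\mathbf H_2\mathbf x\|^2\big).$$
The pair $(\mathbf G_2,\mathbf n_2)$ is independent of $(\mathbf x,\mathbf G_1,\mathbf y_1)$, so Jensen's inequality moves its expectation inside the logarithm. The ratio of the second factors of $q$ has mean $e^{-\mathcal I_2(\varrho)}$, where $\varrho=\|\mathbf x-\mathbf x'\|^2/4$. Therefore
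$$I(\mathbf x;\mathbf y|\mathbf H)\ge\mathbb E\ln Z-\mathbb E\ln\sum_\Theta Z_\Theta b_\Theta,\qquad b_\Theta=\mathbb E_{\boldsymbol\zeta'}e^{-\mathcal I_2(\varrho)},$$
where the patterns of $\mathbf x$ and $\mathbf x'$ agree exactly on $\Theta$.

For every $\Theta$, we have $\varrho\ge\delta^2\|\boldsymbol\zeta'-\mathbf c\|^2/(4L)$, where $c_l=\zeta_l$ on $\Theta$ and $c_l=-1/\delta$ elsewhere. The volume of a ball in $\mathbb C^L$ gives $\Pr_{\boldsymbol\zeta'}(\varrho\le u)\le(4eu/\delta^2)^L$. Hence $\mathbb E_{\boldsymbol\zeta'}\varrho^{-(1-\epsilon)L}\le(4e/\delta^2)^L/\epsilon$. The definition of $J_2$ gives $\mathcal I_2(\varrho)\ge J_2-L\ln^+(1/\varrho)$. Using also $\mathcal I_2\ge(1-\epsilon)\mathcal I_2$, we obtain
$$-\ln b_\Theta\ge(1-\epsilon)J_2-o(B),\tag{11}$$
uniformly in $\Theta$ and $\boldsymbol\zeta$. With constant symbols, use $b_\Theta\le1$ in place of (11).

If $\theta>1-\epsilon$, concavity gives $f(\theta)\ge\theta f(1)\ge f(1)-\epsilon B$, and we use (11). If $\theta\le1-\epsilon$, then $f(\theta)\ge\min\{f(0),f(1)\}$. In this case $\varrho\ge\epsilon/4$ for small $\delta$, so
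$$-\ln b_\Theta\ge\mathcal I_2(\epsilon/4)\ge J_2-o(B).$$
In both cases, $f(\theta)-\ln b_\Theta$ is at least the bound claimed in the lemma. Since $\mathbb E\ln Z\ge-o(B)$ and $\mathbb E\ln\Xi\le o(B)$, the lemma follows. ∎

### B. Capacity at Least of Order $B$

**Lemma 3.** *For any $\mathbf t\ge1$ with $\mathcal K(\mathbf t)\le B$, there are admissible inputs with*
$$I(\mathbf x;\mathbf y|\mathbf H)\ge\min\{\mathcal I(\mathbf t),\,B+J-\mathcal K(\mathbf t)\}-o(B+J).$$
*For $\mathbf t=1$, these inputs do not depend on $\mathbf H$.*

*Proof.* Fix $\epsilon\le1/6$. If $\mathcal I(\epsilon/4)\ge B+J$, put all modes in group 2. Lemma 2 then gives the rate $(1-\epsilon)(B+J)-o(B)$.

Otherwise, fix $\Lambda\ge16/\epsilon$ so large that $2\ln(4/\epsilon^2)\le\epsilon\ln(\epsilon\Lambda/8)$. Since $J\le L\ln\Lambda+\mathcal I(1/\Lambda)$, eventually
$$\sum_i\ln\frac{1+\epsilon\gamma_i/4}{1+\gamma_i/\Lambda}\le2B.$$
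Let group 1 contain the modes with $\gamma_i\le\Lambda$. Their terms in this sum are at least a positive constant times $\gamma_i$, so $\mathrm{tr}\boldsymbol\Gamma_1=O(B)$. Every other term is at least $\ln(\epsilon\Lambda/8)$, so group 2 has at most $2B/\ln(\epsilon\Lambda/8)$ modes.

Replace each $t_i$ by $\min\{t_i,1/\epsilon\}$. This does not increase $\mathcal K$. It lowers $\mathcal I$ by at most $2\epsilon B$, because $\ln(\epsilon t)\le\epsilon t\le2\epsilon\kappa(t)$ for $t\ge6$. Replacing the gains of group 2 by $\epsilon/4$ then costs at most $\ln(4/\epsilon^2)$ per mode, and at most $\epsilon B$ in total.

If $s_2$ attains $J_2$, the choice $s=s_2/\delta$ in (1) gives
$$J\le J_2+L\ln(1/\delta)+\delta\,\mathrm{tr}\boldsymbol\Gamma_1=J_2+o(B).$$
Lemma 2, with the truncated gains on group 1, now gives the claimed minimum up to $3\epsilon(B+J)+o(B)$. Let $\epsilon\to0$ slowly. For $\mathbf t=1$, we have $w\equiv1$, so the input does not depend on $\mathbf H$. ∎

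By Lemma 1(c), this proves achievability when $\Psi/B$ is bounded away from zero.

### C. Capacity of Smaller Order

Now let $\Psi/B\to0$, so that an error of $o(B)$ is too large. Let $\mathbf t$ and $\beta$ be given by Lemma 1. Then $\Psi=\mathcal I(\mathbf t)$, $\mathcal K(\mathbf t)\le B$ and, eventually, $\beta\le2\Psi/B$.

Fix $\epsilon<1/6$. Choose a constant $\tau>1$ such that $\kappa(t)\ge(1-\epsilon)t$ for $t>\tau$, and
$$\ln\frac{1+2\gamma}{1+\epsilon^2\gamma/24}\le\epsilon\ln(1+\tau\gamma)\qquad\text{for all }\gamma>0.\tag{12}$$
This is possible because the left side is at most $\min\{2\gamma,\ln(48/\epsilon^2)\}$. Let group 1 contain the modes with $t_i\le\tau$. By (2), these modes eventually satisfy
$$\gamma_it_i\le4\tau\Psi/B.\tag{13}$$
Put $\tilde t_i=1+(1-\epsilon)(t_i-1)$ on group 1, and $\sigma_i=(1-\epsilon)^2\kappa(t_i)$ on group 2. Let $B_2$ be the sum of $\kappa(t_i)$ over group 2.

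*The input.* Draw a target $\mathbf s\sim\mathcal{CN}(\mathbf 0,\mathrm{diag}(\sigma_i))$ independently of $\mathbf H$. Set
$$\mathbf e=\mathbf s/\|\mathbf s\|,\qquad \mu^2=\frac1L\sum_i\sigma_i,\qquad a=\frac{\|\mathbf s\|}{\mu\sqrt L}.$$
The density of $\mathcal{CN}(\mu\mathbf e,\mathbf I-(1-\epsilon)\mathbf e\mathbf e^{\mathsf H})$ relative to $\mathcal{CN}(\mathbf 0,\mathbf I)$ has maximum $1/\pi_0$, where
$$\pi_0=\epsilon e^{-\mu^2/(1-\epsilon)}=\epsilon e^{-(1-\epsilon)B_2/L}.$$
Apply rejection sampling to the columns of $\mathbf G_2$, using an independent vector $\boldsymbol\eta$ of uniform variables. Given $\mathbf s$, each antenna survives independently with probability $\pi_0$. The surviving columns of $\mathbf G_2$ have the Gaussian law above, and their group-1 coordinates remain independent standard Gaussians.

Let $\tilde M=\lfloor M\pi_0/2\rfloor$, and let $p$ be the probability of at least $\tilde M$ survivors. This probability does not depend on $\mathbf s$. Since $M\pi_0\ge\epsilon L(M/L)^\epsilon$, the Chernoff bound gives $(1-p)B\to0$.

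If there are too few survivors, send zero. Otherwise, use the shaped ensemble on the first $\tilde M$ survivors, with gains $\tilde{\mathbf t}$ and constant symbols $a/\sqrt L$. Since $\mathbb Ea^2=1$, this input is admissible for each $(\mathbf H,\boldsymbol\eta)$. If group 2 is empty, omit the sampling and take $a=p=1$ and $\tilde M=M$.

The reduced array has index rate $\tilde B=B-(1-\epsilon)B_2-O(L)$. Convexity gives $\kappa(\tilde t_i)\le(1-\epsilon)\kappa(t_i)$, and hence
$$\tilde B-\mathcal K(\tilde{\mathbf t})\ge\epsilon B-O(L).\tag{14}$$
By the chain rule and the independence of $\mathbf s$ and $(\mathbf H,\boldsymbol\eta)$,
$$\mathbb EC\ge I(\mathbf s;\mathbf y)+I(\mathbf x;\mathbf y|\mathbf s,\mathbf H,\boldsymbol\eta).\tag{15}$$

*The first term of (15).* Among the survivors, the pattern depends only on group-1 coordinates. On success, therefore, $\mathbf G_2\mathbf x=\mathbf s+a\mathbf z$, where $\mathbf z$ has conditional mean zero and covariance at most $\mathbf I$. For a mode $i$ of group 2, the variable $y_i-p\sqrt{\gamma_i}s_i$ is uncorrelated with $s_i$. Its variance is at most $1+\gamma_i+\gamma_i(1-p)\sigma_i\le1+2\gamma_i$. The $s_i$ are independent Gaussians, so linear estimation gives
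$$I(\mathbf s;\mathbf y)\ge\sum_{\text{group }2}\ln\Big(1+\frac{p^2\gamma_i\sigma_i}{1+2\gamma_i}\Big)\ge p\sum_{\text{group }2}\ln\frac{1+p^2\gamma_i\sigma_i}{1+2\gamma_i}.\tag{16}$$

*The second term of (15).* Condition on $\mathbf s$ and on a successful set of survivors, and subtract the known vector $\boldsymbol\Gamma_2^{1/2}\mathbf s$ from $\mathbf y_2$. What remains is a Rayleigh channel. Its group-1 SNRs are $a^2\gamma_i$, and its group-2 column covariance is at least $\epsilon a^2\boldsymbol\Gamma_2$.

For the analysis, observe the same pattern
$$k=\lfloor\epsilon^2B/(8\tau\Psi)\rfloor\to\infty$$
times. Keep the group-1 rows fixed, and draw fresh noise and fresh group-2 rows each time. Given the pattern and the group-1 rows, the observations, including their fresh rows, are i.i.d. The repeated channel therefore carries at most $k$ times the information of one observation. It is equivalent to a Rayleigh channel with group-1 SNRs $ka^2\gamma_i$ and $k$ copies of group 2.

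Suppose that $a^2\le1/\epsilon$. By (13), $ka^2\gamma_it_i\le\epsilon/2$ on group 1, and
$$V:=ka^2\sum_{\text{group }1}\gamma_it_i+k\,\mathcal I_2(\epsilon^2a^2/8)\le\frac{2k\Psi}\epsilon\le\frac{\epsilon B}4.$$
Together with (14), these bounds verify the hypotheses of Lemma 2 for the repeated channel. Apply that lemma with $\epsilon/2$ in place of $\epsilon$. By (14), the second entry of its minimum is at least $\epsilon B/2-o(B)$, which eventually exceeds $V$. In the first entry, use $\ln(1+x)\ge(1-\epsilon)x$ on $[0,\epsilon]$ and $\tilde t_i\ge(1-\epsilon)t_i$. After division by $k$, one observation carries at least
$$(1-\epsilon)^2a^2\,\mathcal I_1(\mathbf t)+\mathcal I_2(\epsilon^2a^2/8)-o(\Psi).$$
The error is uniform in $\mathbf s$, since Lemma 2 holds along every sequence. By (F2), the bound holds for all $a$ once $a^2$ is replaced by $\bar a^2=\min\{a^2,1/\epsilon\}$.

If group 2 is nonempty, $a^2$ is a convex combination of unit exponential variables. Jensen's inequality gives $\mathbb Ea^4\le2$ and $\mathbb E\ln\min\{a^2,1\}\ge-1$. Hence $\mathbb E\bar a^2\ge1-2\epsilon$. Convexity of $u\mapsto\ln(1+ce^u)$ also gives $\mathbb E\ln(1+c\bar a^2)\ge\ln(1+c/e)$. Thus
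$$I(\mathbf x;\mathbf y|\mathbf s,\mathbf H,\boldsymbol\eta)\ge p\big[(1-4\epsilon)\mathcal I_1(\mathbf t)+\mathcal I_2(\epsilon^2/24)\big]-o(\Psi).\tag{17}$$

Eventually, $p^2\sigma_i\ge(1-4\epsilon)t_i$ on group 2. Adding (16) and (17) and using (12) gives
$$\mathbb EC\ge p(1-5\epsilon)\Psi-o(\Psi).$$
Since $p\to1$ and $\epsilon$ is arbitrary, achievability follows. ∎

## Appendix C: Extension to Model (U)

Apply Gram–Schmidt orthogonalization to the rows of $\mathbf G$. This gives $\mathbf G=\mathbf R\mathbf V$, where $\mathbf V$ has Haar-distributed orthonormal rows and $\mathbf R$ is lower triangular with independent entries. The entries below the diagonal are $\mathcal{CN}(0,1)$, and $R_{ii}^2$ has the $\mathrm{Gamma}(M-i+1,1)$ law.

Put $\mathbf H=\boldsymbol\Gamma^{1/2}\mathbf G$ and $\mathbf H'=\sqrt M\,\boldsymbol\Gamma^{1/2}\mathbf V$. We claim that, with probability tending to one,
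$$\|\mathbf H'\mathbf v\|=(1+o(1))\|\mathbf H\mathbf v\|\quad\text{uniformly over }2L\text{-sparse }\mathbf v.\tag{18}$$
Let $k=\lceil\sqrt{BM}\rceil$, so that $B=o(k)$ and $k=o(M)$.

*The first $\min\{k,N\}$ rows.* These rows of $\mathbf H$ are obtained from those of $\mathbf H'$ by multiplying with the leading block of $M^{-1/2}\boldsymbol\Gamma^{1/2}\mathbf R\boldsymbol\Gamma^{-1/2}$. The diagonal of this block tends uniformly to one in probability. Its other entries are independent centered Gaussians of variance at most $1/M$, because the $\gamma_i$ are nonincreasing. Adding independent Gaussians completes them to an i.i.d. matrix of variance $1/M$. By Jensen's inequality, the off-diagonal part therefore has expected norm $O(\sqrt{k/M})$. The block converges to the identity in norm, which proves (18) for these rows.

*The remaining rows.* Suppose that $N>k$, and let $\Omega=\sum_i\min\{\gamma_i,\gamma_k\}\ge k\gamma_k$. Consider weights $0\le c_i\le\gamma_k$ with sum at most $\Omega$. For a fixed unit vector $\mathbf v$ and $\epsilon\in(0,1)$, Bernstein's inequality gives
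$$\Pr\Big\{\Big|\sum_ic_i\big(|(\mathbf G\mathbf v)_i|^2-1\big)\Big|>\epsilon\Omega\Big\}\le2e^{-c\epsilon^2k}$$
with an absolute constant $c>0$. The same bound, with other constants, holds for $\sqrt M\,\mathbf V\mathbf v$. Indeed, that vector is distributed as $N$ coordinates of $\sqrt M\,\mathbf g/\|\mathbf g\|$, where $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$.

A $1/4$-net controls the norm of a Hermitian form within a factor of two. Such nets for all supports of size $2L$ have $e^{O(B)}=e^{o(k)}$ points in total. The deviations are thus $o(\Omega)$, uniformly over $2L$-sparse unit vectors.

The choice $c_i=\gamma_i\mathbf 1\{i>k\}$ shows that the energies of $\mathbf H\mathbf v$ and $\mathbf H'\mathbf v$ in the remaining rows differ by $o(\Omega)$. The choice $c_i=\min\{\gamma_i,\gamma_k\}$ shows that $\|\mathbf H\mathbf v\|^2\ge(1-o(1))\Omega$. This proves (18).

*Comparison of capacities.* By (18), for some $\chi=1-o(1)$ with $\chi\le1$, the map $\mathbf H\mathbf x\mapsto\chi\mathbf H'\mathbf x$ is well defined and 1-Lipschitz on the images of $L$-sparse vectors. Kirszbraun's theorem extends it to $\mathbb C^N$. For every admissible input, (F2) and (F5) give
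$$\chi^2I(\mathbf x;\mathbf H'\mathbf x+\mathbf n)\le I(\mathbf x;\chi\mathbf H'\mathbf x+\mathbf n)\le I(\mathbf x;\mathbf H\mathbf x+\mathbf n).$$
Exchanging the two matrices shows that $C(\mathbf H')/C(\mathbf H)\to1$ in probability. ∎

## Appendix D: Proof of Theorem 3

Fix the message. The number $K$ of stages is constant, and $\nu\to\infty$.

*The transmitted signal.* At stage $k$, let $\mathbf e=\mathbf u_{k-1}/\|\mathbf u_{k-1}\|$. For $k=1$, where $d_1=0$, take any unit vector. The encoder selects on the single real coordinate $\mathrm{Re}(\mathbf e^{\mathsf H}\mathbf g)$. In section $l$, the selected value $\xi_l$ is a maximum of $\lceil e^{d_k\nu}\rceil$ independent $\mathcal N(0,1/2)$ variables. Hence $\mathbb E(\xi_l-\sqrt{d_k\nu})^2=o(\nu)$.

Replace this coordinate of the selected column $\mathbf g_l$ by an auxiliary independent $\mathcal N(0,1/2)$ variable, and call the result $\tilde{\mathbf g}_l$. The vectors $\tilde{\mathbf g}_l$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I)$, independent of earlier stages, and
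$$\mathbf g_l=\tilde{\mathbf g}_l+\big(\sqrt{d_k\nu}+\varepsilon_l\big)\mathbf e,\qquad\mathbb E\varepsilon_l^2=o(\nu).\tag{19}$$
Let $\mathbf w_k=\ell^{-1/2}\sum_l\tilde{\mathbf g}_l$. Then $\mathbf w_1,\dots,\mathbf w_K,\mathbf n$ are independent standard Gaussian vectors, and
$$\mathbf u_k=\mathbf u_{k-1}+\sqrt{p_k}\,\mathbf w_k+\sqrt{p_kd_kN}\,\mathbf e+o_P(\sqrt N).$$
We show by induction that
$$\frac{\mathbf u_k}{\phi_k}=\sum_{j\le k}\frac{\sqrt{p_j}}{\phi_j}\,\mathbf w_j+o_P(\sqrt N).\tag{20}$$
Equation (20) at stage $k-1$ implies $\|\mathbf u_{k-1}\|^2/N\to\phi_{k-1}^2q_k$. The term along $\mathbf e$ thus equals $p_k(t-1)\mathbf u_{k-1}/\phi_{k-1}$, up to $o_P(\sqrt N)$. Since $\phi_k=\phi_{k-1}+p_k(t-1)$, equation (20) follows at stage $k$.

*Ideal scores.* Substitute $\mathbf u_{k-1}$ for $\hat{\mathbf u}_{k-1}$ in $\hat{\mathbf f}_k$. By (20) and $\mathbf y=\sqrt\rho\,\mathbf u_K+\mathbf n$, the result is within $o_P(\sqrt N)$ of
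$$\mathbf f_k=(t-1)\sqrt{p_k}\sum_{j<k}\frac{\sqrt{p_j}}{\phi_j}\mathbf w_j+\sqrt{\frac{\lambda_k}{v_k}}\Big(\sqrt\rho\,t\sum_{j\ge k}\frac{\sqrt{p_j}}{\phi_j}\mathbf w_j+\mathbf n\Big).$$
In probability, $\|\mathbf f_k\|^2/N\to d_k+\lambda_k$ and $\mathrm{Re}(\mathbf f_k^{\mathsf H}\mathbf e)/\sqrt N\to\sqrt{d_k}$. The coefficient of $\mathbf w_k$ in $\mathbf f_k$ is $\lambda_k$, so $\mathbf f_k-\lambda_k\tilde{\mathbf g}_l/\sqrt\ell$ is independent of $\tilde{\mathbf g}_l$. By (19), the transmitted column has score
$$\mathrm{Re}(\mathbf f_k^{\mathsf H}\mathbf g_l)/\sqrt N=(d_k+\lambda_k+o_P(1))\sqrt\nu.$$

Condition on the indices and values of all selected columns, on the auxiliary variables and on the noise. This fixes $\mathbf f_k$. Columns in the other bins remain standard Gaussian. An unselected column of the named bin is standard Gaussian conditioned on $\mathrm{Re}(\mathbf e^{\mathsf H}\mathbf g)\le\xi_l$. Such columns exist only if $d_k>0$. In that case $\xi_l\ge0$ with probability tending to one, and the conditioning then at most doubles probabilities.

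A union bound shows that every competing score in the section is at most
$$\Big(\sqrt{(d_k+\lambda_k)\big(d_k+(1-\epsilon)\lambda_k\big)}+o_P(1)\Big)\sqrt\nu.$$
These estimates are uniform over sections. By Markov's inequality, there is a constant $c_1>0$ such that the transmitted column wins by a margin of $c_1\sqrt\nu$ in all but $o_P(\ell)$ sections.

*Error propagation.* Since $B=O(N)$, a union bound gives $\max_{|S|\le2L}\|\mathbf G_S\|\le c_2\sqrt N$ with probability tending to one, for a constant $c_2$.

Assume inductively that $\|\hat{\mathbf u}_{k-1}-\mathbf u_{k-1}\|=o_P(\sqrt N)$. Then $\|\hat{\mathbf f}_k-\mathbf f_k\|=o_P(\sqrt N)$. Suppose that $n_e$ sections have the margin and are nevertheless assigned a wrong column $\hat{\mathbf g}_l$. In each of them,
$$\big|(\hat{\mathbf f}_k-\mathbf f_k)^{\mathsf H}(\hat{\mathbf g}_l-\mathbf g_l)\big|\ge c_1\sqrt{\nu N}.$$
Squaring and summing gives
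$$n_e\,c_1^2\,\nu N\le2c_2^2N\|\hat{\mathbf f}_k-\mathbf f_k\|^2=o_P(N^2).$$
Hence $n_e=o_P(\ell)$, and stage $k$ has $o_P(\ell)$ wrong columns in total. The submatrix bound then gives $\|\hat{\mathbf u}_k-\mathbf u_k\|=o_P(\sqrt N)$, which completes the induction. ∎
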